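\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A Single Faulty Link and the Convergence Time\\ of Consensus on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the equal-neighbor consensus algorithm on a fixed ring of $n$ nodes in which at most one link is down at any time. If the failed link never changes, the degrees are constant and convergence takes polynomial time. We show that if the failure may jump around the ring, then for all large $n$ there is a periodic failure pattern under which convergence takes more than $\exp(\sqrt n/\ln^3 n)$ steps. We also prove an upper bound of $\exp(O(\sqrt n))$ for every pattern, so the worst-case time to reach a fixed accuracy is $\exp(n^{1/2+o(1)})$. The lower bound persists when the faulty link stays up and its weight is only changed by an arbitrarily small fixed amount. It also holds for the worst-case hitting time of a random walk on a ring with one missing link.
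\end{abstract}

\section{Introduction}
In the equal-neighbor consensus algorithm, each node repeatedly replaces its value by the average of the values that it can currently see. The rule needs no adjustment when a link fails, and it converges as long as the network stays connected. How much the failures can slow it down is a separate question.

Olshevsky and Tsitsiklis \cite{OT} proved that the convergence time is polynomial if every node keeps its degree. They also showed, following Cao, Spielman, and Morse, that it can be exponential if nodes exchange degrees. In their example, a linear number of links is rewired at every step. One might therefore expect the polynomial bound to survive in the mildest situation in which degrees change: a fixed network that loses one link at a time.

Our main result is that it does not survive, even on a ring. We determine the logarithm of the worst-case convergence time in this setting up to a polylogarithmic factor.

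\subsection{Model, notation, and background}
Let $G(0),G(1),\ldots$ be undirected graphs on $n$ nodes, with a self-loop at every node. Write $N_i(t)$ for the set of neighbors of $i$ in $G(t)$, including $i$, and $d_i(t)=|N_i(t)|$. The algorithm is
\begin{equation}\label{update}
x_i(t+1)=\frac1{d_i(t)}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
or $x(t+1)=A(t)x(t)$ in matrix form. The spread $S(x)=\max_i x_i-\min_i x_i$ cannot increase under a stochastic matrix. We say that \emph{$\epsilon$-consensus} holds at time $t$ if $S(x(t))\le\epsilon S(x(0))$ for every $x(0)$. For connected graphs with time-independent degrees, the main theorem of \cite{OT} gives $\epsilon$-consensus within $1+4n^3\ln(2n/\epsilon)$ steps.

The \emph{ring} has node set $\Z_n$ and links $\{i,i+1\}$. A \emph{single-failure sequence} is a graph sequence in which every $G(t)$ is the ring with at most one link removed. All these graphs are connected. At any time, all degrees equal $3$, except for at most two that equal $2$.

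We will also consider other local faults. Fix $\kappa\in(0,1/2]$, and let $Q$ be the stochastic matrix on $\Z$ with $Q(y,y\pm1)=\kappa$ and $Q(y,y)=1-2\kappa$. A \emph{fault} is a stochastic matrix $K$ on $\Z$, with $K(y,z)=0$ for $|y-z|>1$, whose rows agree with those of $Q$ outside a finite set $F$. Its translate $K_s(y,z)=K(y-s,z-s)$ has \emph{faulty sites} $s+F$. For large $n$, let $A_s$ be the matrix on $\Z_n$ that uses the weights of $K_s$ at the faulty sites, taken modulo $n$, and those of $Q$ elsewhere. Define
\[
\gamma(y)=K(y,y+1)-K(y,y-1),\qquad \nu(z)=\sum_yK(y,z)-1 .
\]
Thus $\gamma\equiv0$ when each node weights its two sides equally, and $\nu\equiv0$ when $K$ is doubly stochastic. The failure of the link $\{0,1\}$ in Eq.~(\ref{update}) is the fault
\begin{equation}\label{link}
\kappa=\tfrac13,\qquad K(0,-1)=K(0,0)=K(1,1)=K(1,2)=\tfrac12 .
\end{equation}
It has $\gamma(1)=-\gamma(0)=1/2$, $\nu(-1)=\nu(2)=1/6$, and $\nu(0)=\nu(1)=-1/6$.

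\subsection{Our results}
Our main result is the following lower bound.

\begin{theorem}\label{main}
For every sufficiently large $n$, there exist a single-failure sequence and a vector $x(0)\in\{0,1\}^n$ such that
\begin{equation}\label{slow}
S(x(t))\ge 1-\frac1n\qquad\text{for all } t\le\exp\Big(\frac{\sqrt n}{\ln^3n}\Big).
\end{equation}
The sequence is periodic, with period at most $n^3$, and exactly one link is down at each time.
\end{theorem}

The graphs in Theorem~\ref{main} are all rotations of one path. In Section~\ref{sec:upper} we show that the power of $n$ in the exponent cannot be increased.

\begin{theorem}\label{upper}
Let $n\ge20$ and $0<\epsilon<1$. Every single-failure sequence achieves $\epsilon$-consensus within $2n^2\lceil e^{7\sqrt n}\ln(1/\epsilon)\rceil$ steps.
\end{theorem}

Theorem~\ref{main} is the case (\ref{link}) of a more general statement, proved in Section~\ref{sec:lower}, in which the fault may be arbitrarily weak.

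\begin{theorem}\label{general}
Fix a fault $K$ with $\gamma\not\equiv0$ and $\nu\not\equiv0$. For every $n\ge n_0(K)$, there exist a sequence $s(t)$ of period at most $n^3$ and a vector $x(0)\in\{0,1\}^n$ such that the iteration $x(t+1)=A_{s(t)}x(t)$ satisfies Eq.~(\ref{slow}).
\end{theorem}

Neither hypothesis can be dropped (Remark~\ref{needed}). Section~\ref{sec:markov} gives the consequences for random walks.

These are worst-case, asymptotic results. The position of the fault is fixed in advance for all times, but it may jump by any distance from one step to the next. The sequences come from an averaging argument, and we do not estimate $n_0$.

\subsection{Previous work}
Polynomial convergence bounds are known when the update matrices share a well-behaved stationary distribution. See \cite{NOOT} for doubly stochastic matrices, \cite{OT} for constant degrees, and \cite{SZ,CB,SS} for sharper bounds and for hitting times. Charron-Bost \cite{CB} also allows the stationary distribution to vary, but that bound loses a constant factor each time our failed link moves.

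Exponential lower bounds for time-varying graphs appear in \cite{AKL,OT,SZ,SS}. For nearest-neighbor chains on an interval, Saloff-Coste and Z\'u\~niga \cite{SCZ2} showed that small time-dependent perturbations can destroy stability, and Huang \cite{H} showed that they can make the merging time exponential. Both constructions perturb a linear number of sites at every step. We know of no earlier superpolynomial lower bound for connected graphs that all lie within a bounded number of links of one fixed network.

The closest model is that of Saloff-Coste and Z\'u\~niga \cite[Section 5]{SCZ1}. They give one edge of an odd cycle the weight $1+\varepsilon$, and prove an $O(n^2)$ merging time when this edge rotates at a constant speed of one or two positions per step. Theorem~\ref{general} shows that no polynomial bound holds when the same edge moves arbitrarily.

Two ingredients of our proofs are classical. The transport of diffusing particles by a traveling potential is familiar from the theory of Brownian motors \cite{R}. What we add is that this transport can be stronger than the drift that generates it, and that the gain can be iterated over scales. The logarithmic potential in our upper bound is in the spirit of Nash \cite{N}.

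\section{Proof of Theorems \ref{main} and \ref{general}}\label{sec:lower}
We fix a fault as in Theorem~\ref{general}, and work on $\Z$ until the last step. The plan is to use the fault to push a random walk to the right. We first find a short pattern that pushes a little. We then show that moving such a pattern slowly along the line gives a pattern that pushes harder. Repeating this yields barriers that keep two walks on the ring apart.

A \emph{schedule} is a finite sequence $\sigma=(s_0,\ldots,s_{T-1})$ of integers, and $T\ge1$ is its \emph{length}. It defines a walk $X_0,\ldots,X_T$ whose transition matrix at time $t$ is $K_{s_t}$. Steps from sites that are not faulty are called \emph{free}; they have mean zero and variance $2\kappa\le1$. Let $g(y)=\E[X_T-y\mid X_0=y]$. We define the \emph{flux} and the \emph{strength} of $\sigma$ by
\[
J=\sum_{y\in\Z}g(y),\qquad h=J/T .
\]
The \emph{size} of $\sigma$ is the least integer $D\ge T$ such that all its faulty sites lie in $[-D,D]$. A walk that starts at $y$ with $|y|\ge2D$ takes only free steps, so $g(y)=0$. Since $|g|\le T$, it follows that
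\begin{equation}\label{trivial}
h\le4D .
\end{equation}
\emph{Shifting} a schedule by $s$ means adding $s$ to all its entries. Our random schedules will have a deterministic length and finitely many realizations, so some realization always has at least the expected flux.

\begin{lemma}\label{seed}
Some schedule has nonzero flux.
\end{lemma}
\begin{IEEEproof}
The flux of $(0,s)$ is
\[
\sum_y\gamma(y)+\sum_z(1+\nu(z))\gamma(z-s)=2\sum_y\gamma(y)+\sum_z\nu(z)\gamma(z-s).
\]
Both $\gamma$ and $\nu$ have finite, nonempty support. The last sum vanishes for large $s$, and has exactly one nonzero term for $s=\max\operatorname{supp}\nu-\min\operatorname{supp}\gamma$. Hence two schedules have different fluxes.
\end{IEEEproof}

Replacing $K$ by its mirror image reverses the signs of the fluxes, and only relabels the ring. We may therefore assume that some schedule has positive flux. For a failed link, the schedule $(0,1)$ has flux $1/6$.

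The next lemma is the source of the amplification. A drift of total mass $\beta$ creates a current $\beta$ when it acts on a uniform density. If the drift moves slowly, mass piles up in front of it, and the current rises to nearly $e^\beta-1$.

\begin{lemma}\label{wave}
Let $\beta,v>0$, let $\psi$ be a smooth probability density supported in $[0,1]$, and put $b=\beta\psi$. The equation
\begin{equation}\label{pde}
\partial_t\rho=\partial_x^2\rho-\partial_x\big(b(x-vt)\rho\big)
\end{equation}
has a smooth solution with $\rho(0,\cdot)=1$ such that $\rho-1$ and each of its derivatives are $O(1/(1+x^2))$, uniformly on bounded time intervals. The function $\Gamma(t)=\int b(x-vt)\rho(t,x)\,dx$ satisfies
\[
\lim_{t\to\infty}\Gamma(t)\ge e^{\beta-v}-1 .
\]
\end{lemma}
\begin{IEEEproof}
Let $r$ solve $r'=b(1+r)-vr$, with $r=0$ on $(-\infty,0]$. This function is smooth and nonnegative, and equals $r(1)e^{-v(x-1)}$ for $x\ge1$. Substitution shows that $1+r(x-vt)$ solves Eq.~(\ref{pde}).

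Let $u$ be the solution of Eq.~(\ref{pde}) with $u(0,\cdot)=r$. It is the density of the diffusion $dY_t=b(Y_t-vt)\,dt+\sqrt2\,dW_t$, started from the finite measure $r(x)\,dx$. The initial condition is a Schwartz function and all derivatives of $b$ are bounded. By the standard weighted energy estimates, $u$ and its derivatives decay rapidly in $x$, uniformly on bounded time intervals. We take
\[
\rho(t,x)=1+r(x-vt)-u(t,x).
\]

The process $Y_t-vt$ is a time-homogeneous diffusion whose drift is bounded and equals $-v$ outside $[0,1]$. It therefore tends to $-\infty$ almost surely, and $\int b(x-vt)u(t,x)\,dx\to0$. Consequently,
\[
\lim_{t\to\infty}\Gamma(t)=\int_0^1b(1+r)\,dx=\int_0^1(r'+vr)\,dx\ge r(1).
\]
Finally, $(\ln(1+r))'\ge b-v$, so $1+r(1)\ge e^{\beta-v}$.
\end{IEEEproof}

We now imitate the moving drift by random shifts of a schedule.

\begin{lemma}\label{unbounded}
There are schedules of arbitrarily large strength.
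\end{lemma}
\begin{IEEEproof}
Let $h^*\in(0,\infty]$ be the supremum of all strengths. Fix a schedule $\sigma$ with length $T$, flux $J$, and strength $h>0$. We will show that
\begin{equation}\label{amplify}
h^*\ge\kappa\,(e^{h/\kappa}-1).
\end{equation}
This suffices: if $h^*$ were finite, letting $h$ approach $h^*$ would give $h^*\ge\kappa(e^{h^*/\kappa}-1)>h^*$.

Fix $v,\Theta>0$ and $\psi$, and take $\rho$ from Lemma~\ref{wave} with $\beta=h/\kappa$. Let $\delta>0$ be small. In this proof, implied constants may depend on everything fixed so far, but not on $\delta$ or on the round $j$. Put
\[
\tau=\kappa T\delta^2,\qquad t_j=j\tau,\qquad N=\lfloor\Theta/\tau\rfloor .
\]
Form a random schedule from $N$ independent rounds. Round $j$, for $0\le j<N$, is $\sigma$ shifted by an integer $s$ drawn with probability
\[
p_j(s)=c_j\,\delta\,\psi(\delta s-vt_j),
\]
where $c_j=1+O(\delta)$ is the normalizing constant.

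The matrix $\Delta=K_{s_0}\cdots K_{s_{T-1}}-Q^T$, where $Q^T$ is the $T$th power of $Q$, has finitely many nonzero entries. It satisfies
\begin{equation}\label{moments}
\sum_c\Delta(a,c)=0\ \text{ for every } a,\qquad \sum_{a,c}c\,\Delta(a,c)=J .
\end{equation}
The transition matrix of round $j$, averaged over the shift, is
\[
P_j(y,z)=Q^T(y,z)+\sum_sp_j(s)\Delta(y-s,z-s).
\]
Consider the row vector $f_j(y)=\rho(t_j,\delta y)$. We have
\[
(f_jP_j)(z)=(f_jQ^T)(z)+\sum_{a,c}\Delta(a,c)\,p_j(z-c)\,f_j(z-c+a).
\]
We expand both terms around $x=\delta z$, evaluating $\rho$ at $(t_j,x)$ and $\psi$ at $x-vt_j$. The first term is $\rho+\tau\partial_x^2\rho$. By Eq.~(\ref{moments}), the second is $-\delta^2J\,\partial_x(\psi\rho)$. Both expansions have error $O(\delta^3/(1+x^2))$. Since $\delta^2J=\tau\beta$, Eq.~(\ref{pde}) shows that their sum is $f_{j+1}(z)$, up to an error of the same order. Summing over $z$ gives
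\[
\|f_jP_j-f_{j+1}\|_1=O(\delta^2).
\]
Let $\mu_0=f_0\equiv1$ and $\mu_{j+1}=\mu_jP_j$. Stochastic matrices do not increase the $\ell^1$ norm of a row vector, and $N=O(\delta^{-2})$. Hence $\|\mu_j-f_j\|_1=O(1)$ for all $j\le N$.

The expected displacement in round $j$, starting from $y$, is
\[
g_j(y)=\sum_ag(a)p_j(y-a)=\delta J\psi(\delta y-vt_j)+O(\delta^2).
\]
It is $O(\delta)$, and it vanishes outside a set of $O(1/\delta)$ sites. Therefore
\[
\sum_y\mu_j(y)g_j(y)=\sum_yf_j(y)g_j(y)+O(\delta)=\kappa T\,\Gamma(t_j)+O(\delta).
\]
The sum of the left-hand side over $j<N$ is the expected flux of the random schedule, whose length is $NT$. Letting $\delta\to0$, we obtain
\[
h^*\ge\frac\kappa\Theta\int_0^\Theta\Gamma(t)\,dt .
\]
Now let $\Theta\to\infty$ and then $v\to0$. Lemma~\ref{wave} gives Eq.~(\ref{amplify}).
\end{IEEEproof}

Lemma~\ref{unbounded} says nothing about the size of a strong schedule. To control it, we show that a strong schedule can be turned into a moving barrier. It is essential that the failure probability below does not depend on the size.

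\begin{lemma}\label{sweep}
Suppose that a schedule has size $D$ and strength at least $h\ge300$. Let $L\ge100D^2$ and $m\ge1$ be integers. Then there is a random schedule, which we call a \emph{sweep}, with the following properties.
\begin{enumerate}
\item[(a)] Its length is at most $4mL^2/h$, and its faulty sites lie in the open interval $(-2L,(m+1)L)$.
\item[(b)] For every starting point $y\ge0$, with probability at least $1-me^{-h/10}$, the walk stays above $-L$ and ends at or above $(m-1)L$. The probability is over both the schedule and the walk.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both bounds improve as $h$ grows, so we may assume that the given schedule $\sigma$ has strength exactly $h$. Let $T$ be its length, and put
\[
v=\frac{hT}{2L},\qquad \theta=\frac{v}{2T}=\frac h{4L},\qquad N=\Big\lceil\frac{mL}v\Big\rceil .
\]
By Eq.~(\ref{trivial}), $v\le1/50$ and $2\theta D\le1/50$. The sweep consists of $N$ independent rounds. Round $j$, for $0\le j<N$, is $\sigma$ shifted by a uniformly chosen one of the $L$ integers in $[vj-L,vj)$. Part (a) follows from $Nv\le2mL$ and $(N-1)v<mL$.

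For part (b), let $Z_j=X_{jT}-vj$, so that $|Z_{j+1}-Z_j|\le2D$. Define
\[
\phi(z)=\cosh\big(\theta(-L/4-z)_+\big)-1 ,
\]
where $w_+=\max(w,0)$. We claim that
\begin{equation}\label{drift}
\E[\phi(Z_{j+1})\mid Z_j=z]\le\phi(z)+\theta v\qquad\text{for } z>-3L/4 .
\end{equation}
If $z>-2D$, then $Z_{j+1}>-4D\ge-L/4$, and the left-hand side is zero.

Suppose that $-3L/4<z\le-2D$, and let $\xi=X_{(j+1)T}-X_{jT}$. Every shift at distance less than $2D$ from $X_{jT}$ is available in round $j$. Hence, conditionally on $Z_j=z$,
\[
\E\xi=\frac1L\sum_ag(a)=2v,\qquad \E\xi^2\le T+\frac{4D}LT^2\le2T .
\]
The increment $\xi-v$ of $Z$ thus has mean $v$ and second moment at most $2T$. Write $\alpha=\theta(-L/4-z)_+$. The function $\phi$ is continuously differentiable and piecewise smooth, with $\phi'(z)=-\theta\sinh\alpha$. Within distance $2D$ of $z$, we have $\phi''\le\theta^2\cosh(\alpha+2\theta D)\le2\theta^2\cosh\alpha$. By Taylor's formula, the expected increase of $\phi$ is at most
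\[
-\theta v\sinh\alpha+2T\theta^2\cosh\alpha=\theta ve^{-\alpha}\le\theta v ,
\]
which proves Eq.~(\ref{drift}).

Stop at the first $j\le N$ with $Z_j\le-3L/4$. At that time $\phi(Z_j)\ge\cosh(h/8)-1$, whereas $\phi(Z_0)=0$. By optional stopping, the probability that such a $j$ exists is at most
\[
\frac{N\theta v}{\cosh(h/8)-1}\le2mh\,e^{-h/8}\le me^{-h/10}.
\]
If there is no such $j$, the walk stays above $-3L/4-D>-L$ and ends above $Nv-3L/4\ge(m-1)L$.
\end{IEEEproof}

A sweep carries about $mL$ starting points over a distance of order $mL$, and $m$ can be exponential in $h$. It is therefore much stronger than the schedule it is built from. Let $D(H)$ be the least size of a schedule of strength at least $H$. This is finite by Lemma~\ref{unbounded}, and at least $H/4$ by Eq.~(\ref{trivial}). The next lemma shows that the latter bound is nearly attained.

\begin{lemma}\label{efficient}
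As $H\to\infty$, we have $D(H)=O\big(H(\ln H)^{2.4}\big)$.
\end{lemma}
\begin{IEEEproof}
We first prove that, for all sufficiently large $H$,
\begin{equation}\label{recursion}
D(H)\le\frac{1700\,H}{\ln^2H}\,D(20\ln H)^4 .
\end{equation}
Apply Lemma~\ref{sweep} with
\[
h=20\ln H,\qquad m=\lceil16H/h\rceil,\qquad L=100D(h)^2 .
\]
For large $H$ we have $m\le17H/h\le H$. The sweep then fails with probability at most $m/H^2\le1/m$, and its length satisfies $T'\le4mL^2/h\le mL^2$. We estimate its expected flux, with absolute implied constants. Let $I=[-2L,(m+1)L]$.

Steps from sites at or below $-2L$ are free. Under any realization of the sweep, the expectation of $(-2L-X_t)_+^2$ therefore grows by at most one per step. Thus, conditionally on the walk being at any point of $I$ at any given time,
\begin{equation}\label{overshoot}
\E(-2L-X_{T'})_+\le\sqrt{T'}\le\sqrt m\,L .
\end{equation}
We divide the starting points into three groups.

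\emph{Points with $0\le y\le(m+1)L$.} Lemma~\ref{sweep}(b) gives $\E\max(X_{T'},-2L)\ge(m-3)L$. By Eq.~(\ref{overshoot}), these points contribute at least
\[
\sum_{y=0}^{(m+1)L}\big((m-3-\sqrt m)L-y\big)\ge\Big(\frac{m^2}2-O(m^{3/2})\Big)L^2 .
\]

\emph{Points with $-2L\le y<0$.} By Eq.~(\ref{overshoot}), they contribute at least $-2(2+\sqrt m)L^2$ in total.

\emph{Points outside $I$.} The walk is free, and hence a martingale, until it enters $I$. If it enters, its expected further displacement is at least $-(m+3+\sqrt m)L$, again by Eq.~(\ref{overshoot}). The sum of the entrance probabilities over all $y\notin I$ is twice the expected maximum of a free walk of $T'$ steps started at zero. By Doob's inequality, this is at most $4\sqrt{T'}\le4\sqrt m\,L$. These points therefore contribute at least $-O(m^{3/2})L^2$.

For large $H$, some realization thus has flux at least $m^2L^2/4$, and so strength at least $mh/16\ge H$. Since $h\le4D(h)\le L$, its size is at most
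\[
\max\{T',(m+1)L\}\le\frac{4mL^2}h\le\frac{68HL^2}{h^2}.
\]
This is Eq.~(\ref{recursion}).

To solve the recursion, choose $H_1$ so that, for $H\ge H_1$, Eq.~(\ref{recursion}) holds, $\ln^2H\ge1700$, and $(20\ln H)^8\le H$. The function $D$ is finite and nondecreasing, so there is a $C\ge2$ with $D(H)\le H^C$ on $[2,H_1]$. Induction on $\lceil H\rceil$ extends this bound to all $H\ge2$, because
\[
D(H)\le H(20\ln H)^{4C}\le H^{1+C/2}\le H^C\qquad(H\ge H_1).
\]
The first of these inequalities now gives $D(H)\le H^{1.1}$ for all large $H$. Substituting this into Eq.~(\ref{recursion}) proves the lemma.
\end{IEEEproof}

It remains to place two sweeps on the ring. There is only one fault, so they take turns, and we need to know that a walk does not move far while it waits. Suppose that an interval $[a,a+L]$ contains no faulty site during a period of at most $2T'$ steps. Then
\begin{equation}\label{cross}
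\Pr(\text{the walk crosses it in a given direction in that period})\le2T'e^{-L^2/(4T')}.
\end{equation}
To see this, take a union bound over the time at which the crossing begins, and apply the maximal Azuma--Hoeffding inequality to a free walk.

\begin{IEEEproof}[Proof of Theorems \ref{main} and \ref{general}]
Let $L=\lfloor n/20\rfloor$ and $H=128\sqrt n/\ln^3n$. By Lemma~\ref{efficient}, $100D(H)^2\le L$ for large $n$. Lemma~\ref{sweep} with $m=4$ gives a sweep of length $T'\le16L^2/H$, with faulty sites in $(-2L,5L)$. A \emph{stage} consists of this sweep followed by an independent copy shifted by $10L$, both read modulo $n$. Define the disjoint arcs
\[
C_1=[L,6L],\qquad C_2=C_1+10L .
\]
We claim that a walk that starts a stage in $C_i$ ends it in $C_i+L$, except with probability at most $n^2e^{-H/64}$.

For $i=2$, subtract $10L$ from all coordinates. In both cases the walk then starts in $[L,6L]$. Since $n\ge20L$, the other sweep has no faulty site in $[-L,7L]$. As long as the walk stays in this interval, it agrees with a walk on $\Z$ that is subject to its own sweep in one half of the stage and is free in the other half. For the latter walk, exclude the following events:
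\begin{itemize}
\item it crosses $[6L,7L]$ upward during the stage;
\item it begins its own sweep at a nonnegative site, and the conclusion of Lemma~\ref{sweep}(b) fails;
\item during the free half, it crosses $[2L,3L]$ downward (if $i=1$) or $[0,L]$ downward (if $i=2$).
\end{itemize}
By Eq.~(\ref{cross}), these events have total probability at most $4e^{-H/10}+4T'e^{-H/64}\le n^2e^{-H/64}$. Outside them, the walk stays in $(-L,7L)$. If $i=1$, the sweep takes it to $3L$ or beyond, and it then stays above $2L$. If $i=2$, it is still positive when its sweep begins, and it ends at $3L$ or beyond. This proves the claim.

Sum the failure probabilities over the starting points in $C_1\cup C_2$. Some realization of the stage makes this sum at most
\[
q=n^3e^{-H/64}=n^3\exp(-2\sqrt n/\ln^3n).
\]
Fix that realization, and concatenate its rotations by $0,L,\ldots,(n-1)L$. The result is a sequence $s_0,\ldots,s_{p-1}$, with $p=2nT'\le n^3$. Let $\Pi=A_{s_0}\cdots A_{s_{p-1}}$. Since $C_i+nL=C_i$, a walk with transition matrix $\Pi$ that starts in $C_i$ is in $C_i$ after $k$ transitions with probability at least $1-knq$.

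Finally, let $s(t)$ repeat the reversed sequence $s_{p-1},\ldots,s_0$, and let $x(0)$ be the indicator vector of $C_1$. Then $x(kp)=\Pi^kx(0)$ is at least $1-knq$ on $C_1$ and at most $knq$ on $C_2$. For $k=\lceil\exp(\sqrt n/\ln^3n)\rceil$ and large $n$, this gives
\[
S(x(kp))\ge1-2knq\ge1-1/n .
\]
The spread is nonincreasing, so Eq.~(\ref{slow}) follows.
\end{IEEEproof}

\begin{remark}\label{needed}
Both hypotheses of Theorem~\ref{general} are needed. We use the following result of \cite{NOOT}. Doubly stochastic matrices with connected graphs, positive diagonals, and nonzero entries at least $\eta$ reduce the variance of a vector by a factor $\epsilon$ within $O((n^2/\eta)\ln(1/\epsilon))$ steps, for $\epsilon\le1/2$. Take $\kappa=1/3$.

First, let the endpoints of the failed link give the lost weight $1/3$ to themselves. Then $\gamma\not\equiv0$ but $\nu\equiv0$, and $\epsilon$-consensus takes $O(n^2\ln(n/\epsilon))$ steps. The slowdown in Theorem~\ref{main} is thus due entirely to the way two nodes renormalize their weights.

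Second, let one node give weight $1/4$ to each side and $1/2$ to itself. Then $\nu\not\equiv0$ but $\gamma\equiv0$. If $a_i\in\{1/4,1/3\}$ is the current side weight of node $i$, the differences $w_i=x_{i+1}-x_i$ are updated by
\[
w_i\leftarrow a_iw_{i-1}+(1-a_i-a_{i+1})w_i+a_{i+1}w_{i+1}.
\]
This update is doubly stochastic and $\sum_iw_i=0$, so the same bound holds.
\end{remark}

\section{Markov chain interpretation}\label{sec:markov}
For a stochastic matrix $P$, let $\delta(P)$ be the largest total variation distance between two of its rows. As recalled in \cite{OT}, this is the least constant such that
\begin{equation}\label{ergodic}
S(Px)\le\delta(P)S(x)\qquad\text{for all }x .
\end{equation}
Theorem~\ref{general} therefore says that a walk on the ring with one moving fault can remember its initial state for $\exp(\sqrt n/\ln^3n)$ steps. This covers the chain of \cite{SCZ1} for every fixed $\varepsilon>0$. There $\kappa=1/2$, and
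\[
\gamma(0)=\frac{\varepsilon}{2+\varepsilon}\ne0,\qquad \nu(-1)=\frac1{2+\varepsilon}-\frac12\ne0 .
\]

The two walks in Section~\ref{sec:lower} are driven around the ring, so they do visit every node. A failed link can push in either direction, and this lets us confine a walk as well.

\begin{corollary}
For every sufficiently large $n$, there exist a periodic single-failure sequence and nodes $i,j$ with the following property. The walk that starts at $i$, and moves at time $t$ to a uniformly chosen neighbor in $G(t)$ (possibly its current node), visits $j$ within $\exp(\sqrt n/\ln^3n)$ steps with probability at most $1/n$.
\end{corollary}
\begin{IEEEproof}
Keep $L$, $H$, $q$, and the sweep from the last proof. A stage now consists of the sweep followed by an independent copy reflected by $y\mapsto12L-y$. The reflection of a failed link is a failed link, and the second half has its faulty sites in $(7L,14L)$.

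Consider a walk that starts in $[L,11L]$. By Lemma~\ref{sweep} and Eq.~(\ref{cross}), the following holds except with probability at most $n^2e^{-H/64}$. In the first half, the walk stays in $(-L,12L)$ and ends at or above $3L$. In the second half, it stays in $(2L,13L)$ and ends at or below $9L$. In particular, it avoids the node $16L$ and returns to $[L,11L]$.

As before, some realization of the stage has failure probability at most $q$ from every starting point in $[L,11L]$. Repeat it periodically, take $i=L$ and $j=16L$, and use a union bound over the stages.
\end{IEEEproof}

\section{An upper bound}\label{sec:upper}
We now prove Theorem~\ref{upper}. For a positive probability vector $\mu$, viewed as a row, define
\[
\Phi(\mu)=\sum_i\ln\mu_i,\qquad R(\mu)=\ln\frac{\max_i\mu_i}{\min_i\mu_i}.
\]
A failed link can lower $\Phi$ by only a constant, while averaging raises it by an amount that grows with $R$.

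\begin{lemma}\label{entropy}
If $A$ is the update matrix of the ring with at most one link removed, then
\[
\Phi(\mu A)\ge\Phi(\mu)-2\ln\frac43+\frac{2n}3\ln\cosh\frac{R(\mu)}{2n}.
\]
\end{lemma}
\begin{IEEEproof}
Let $M$ be the symmetric stochastic matrix that gives weight $1/3$ to each working link and the remaining weight to the self-loops. We have $A\ge M$ entrywise, except at no more than two diagonal entries, where $A_{ii}=\frac34M_{ii}$. Hence $\Phi(\mu A)\ge\Phi(\mu M)-2\ln(4/3)$.

Each entry of $\mu M$ is the mean of three entries of $\mu$, with repetitions allowed, and each entry of $\mu$ is used three times in total. If the link $\{i,i+1\}$ works, the $i$th triple contains $\mu_i$ and $\mu_{i+1}$. For positive $a,b,c$, the arithmetic--geometric mean inequality gives
\[
\frac{a+b+c}3\ge\Big(\frac{a+b}2\Big)^{2/3}c^{1/3}=(abc)^{1/3}\cosh^{2/3}\Big(\frac12\ln\frac ab\Big).
\]
Put $\lambda_i=|\ln(\mu_{i+1}/\mu_i)|$ if the link $\{i,i+1\}$ works, and $\lambda_i=0$ otherwise. Then
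\[
\Phi(\mu M)\ge\Phi(\mu)+\frac23\sum_i\ln\cosh\frac{\lambda_i}2 .
\]
The working links connect all nodes, so $\sum_i\lambda_i\ge R(\mu)$. The function $\ln\cosh$ is convex and increasing on $[0,\infty)$, and Jensen's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
The reversal of a finite single-failure sequence is again such a sequence. By Eq.~(\ref{ergodic}), it suffices to show that $\delta(P)\le1-e^{-7\sqrt n}$ for every product $P=A(0)\cdots A(2n^2-1)$.

Let $\mu(t)$ and $\mu'(t)$ be the distributions at time $t$ of the walks started at two given nodes. The graphs are connected and have self-loops, so each support grows at every step until it is the whole ring. Nonzero transition probabilities are at least $1/3$. Thus every entry of $\mu(n)$ is at least $3^{-n}$, and $\Phi(\mu(n))\ge-n^2\ln3$. Since $\Phi\le0$, summing Lemma~\ref{entropy} gives
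\[
\frac1{n^2}\sum_{t=n}^{n+n^2-1}\frac{2n}3\ln\cosh\frac{R(\mu(t))}{2n}\le\ln3+2\ln\frac43<1.7 .
\]
The same bound holds for $\mu'$. Adding the two bounds, we find a time $t<2n^2$ at which both distributions satisfy $\ln\cosh(R/(2n))\le5.1/n$. For $n\ge20$, this implies
\[
\frac{R^2}{8n^2}\le\cosh\frac R{2n}-1\le e^{5.1/n}-1\le\frac6n ,
\]
and so $R\le7\sqrt n$. All entries of $\mu(t)$ and $\mu'(t)$ are then at least $e^{-7\sqrt n}/n$. Their total variation distance is at most $1-e^{-7\sqrt n}$, and the remaining steps cannot increase it.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``How to explore a fast-changing world (cover time of a simple random walk on evolving graphs),'' \emph{Proc. ICALP}, 2008.
\bibitem{CB} B. Charron-Bost, ``Geometric bounds for convergence rates of averaging algorithms,'' arXiv:2007.04837.
\bibitem{H} R. Huang, ``On random walk on growing graphs,'' arXiv:1607.00552.
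\bibitem{N} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{American Journal of Mathematics}, vol. 80, 1958.
\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Transactions on Automatic Control}, vol. 54, 2009.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' arXiv:1104.0454.
\bibitem{R} P. Reimann, ``Brownian motors: noisy transport far from equilibrium,'' \emph{Physics Reports}, vol. 361, 2002.
\bibitem{SCZ1} L. Saloff-Coste and J. Z\'u\~niga, ``Time inhomogeneous Markov chains with wave-like behavior,'' \emph{Annals of Applied Probability}, vol. 20, pp. 1831--1853, 2010.
\bibitem{SCZ2} L. Saloff-Coste and J. Z\'u\~niga, ``Merging and stability for time inhomogeneous finite Markov chains,'' arXiv:1004.2296.
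\bibitem{SZ} T. Sauerwald and L. Zanetti, ``Random walks on dynamic graphs: mixing times, hitting times, and return probabilities,'' arXiv:1903.01342.
\bibitem{SS} N. Shimizu and T. Shiraga, ``Reversible random walks on dynamic graphs,'' arXiv:2102.08002.
\end{thebibliography}

\end{document}
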